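# The Dimension-Free Sample Complexity of Operator World Models Is Doubly Exponential in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a source condition of order $\beta$, conditional mean embeddings learn the transition operator of a Markov decision process at a polynomial, dimension-free rate. Novelli, Pratticò, Pontil and Ciliberto proposed to transfer this rate to the return of the learned policy, using the closure of Sobolev spaces under products. We show how much of it survives. Under their assumptions and with their kernel, the best dimension-free rate lies between two powers of $1/\log n$. With $m$ actions and discount factor $\gamma$, accuracy $\varepsilon$ costs $\exp(\varepsilon^{-p})$ transitions, where asymptotically
$$\frac{\log\big(\sqrt m/(1+2\beta)\big)}{\log(1/\gamma)}\le p\le\frac{C\log m}{1-\gamma}.$$
The lower bound has the exact leading constant as $m\to\infty$. The sample complexity is therefore doubly exponential in the effective horizon whenever $1+2\beta<\sqrt m$. This threshold is sharp up to polylogarithmic factors in $m$.

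## 1 Introduction

A world model separates reinforcement learning (RL) into learning the dynamics and planning with them. Conditional mean embeddings (CMEs) reduce the first task to ridge regression, whose error can be bounded independently of the dimension of the state. The second task is delicate. A CME predicts expectations of functions in a reproducing kernel Hilbert space (RKHS), and maximizing over actions leads out of that space. Accordingly, the guarantees in [2] contain an approximation error for the optimal value, and those in [3] assume that value functions are close to a bounded set of the RKHS.

Novelli et al. [1] proposed a way around such hypotheses. They observed that Sobolev spaces are closed under the operations of policy mirror descent (PMD). For their algorithm POWR they state a suboptimality bound $O(1/T+n^{-\alpha})$ after $T$ iterations and $n$ transitions, with $\alpha>\beta/(2+2\beta)$ in every dimension. Closure is a qualitative property, however, and norms can grow at every Bellman step. We ask what the best algorithm can guarantee in terms of the quantities that appear in the assumptions.

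Existing results do not answer this question. The polynomial rates for kernel RL in [4, 5] assume that every section of the transition density has bounded RKHS norm, so that the transition operator maps all bounded functions into the RKHS. The curse of dimensionality in [6] comes from estimating a reward in uniform norm, a task that the source condition makes easy. Under linear realizability there are lower bounds that are singly exponential in the horizon [7] and, for offline data, lower bounds that grow with the number of states [8]. We know of no earlier setting in which a doubly exponential dependence on the horizon was shown to be both necessary and sufficient.

We find that the *logarithm* of the norm needed to approximate the optimal value can be multiplied by about $\sqrt m/(1+2\beta)$ at each step. The factor $\sqrt m$ is the approximate degree of the OR function [10]. Our lower bound uses the dual form of that fact [11–13], and lifts it to Hilbert norms in the spirit of the pattern matrix method [14]. Our upper bounds compose polynomials inside an RKHS, as done for neural networks in [15]. They also use Barvinok's interpolation method [16] and monotone error reduction as in [17].

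**Contributions.** We provide: *i)* a proof that no polynomial rate holds uniformly in the dimension, for any $\beta$; *ii)* a lower bound that is doubly exponential in the horizon, even with a simulator; *iii)* an upper bound with an exponent of the same order, attained by a projected version of the world model of [1]; *iv)* the exact leading constant for many actions, and the threshold in $\beta$ up to polylogarithmic factors.

## 2 Problem Formulation and Minimax Rates

The state space $\mathcal X$ is a compact subset of the unit sphere of $\mathbb R^d$, with $d$ arbitrary. The action set $\mathcal A$ has $m\ge2$ elements, and $\gamma\in(0,1)$. An MDP consists of a transition kernel $\tau$, a reward $r$ with values in $[0,1]$, and an initial distribution $\nu$. We write $J(\pi)$ for the expected discounted return and $\pi_*,v_*,q_*$ for an optimal policy and the optimal value functions. The normalized value $\bar v=(1-\gamma)v_*$ lies in $[0,1]$. The transfer operator is $(\mathsf Tf)(x,a)=\int f\,d\tau(\cdot|x,a)$. We abbreviate $\mathsf T_af=(\mathsf Tf)(\cdot,a)$ and $r_a=r(\cdot,a)$.

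**Feature Maps.** We use the kernel $k(x,x')=e^{-\|x-x'\|}$ suggested in [1]. Its RKHS $\mathcal H$, with feature map $\phi$, is the restriction to $\mathcal X$ of the Sobolev space of smoothness $(d+1)/2$. Following [1, Prop. 4], set
$$\mathcal F=\mathcal H\otimes\mathcal H,\quad\varphi=\phi\otimes\phi,\qquad\mathcal G=\mathbb R^m\otimes\mathcal H,\quad\psi(x,a)=e_a\otimes\phi(x).$$
The learner observes $n$ independent transitions $(x_i,a_i,x_i')$ and their rewards. The pairs $(x_i,a_i)$ follow a distribution $\rho$ of full support, and $C_\rho=\mathbb E_\rho[\psi\otimes\psi]$. The next assumption is [1, Asm. 2] with its norms given a name.

**Assumption 1 (Strong source condition).** *For given $\beta>0$ and $L\ge1$, we have $\|C_\rho^{-\beta}r\|_{\mathcal G}\le L$ and $\|C_\rho^{-\beta}\mathsf T|_{\mathcal F}\|_{\mathsf{HS}}\le L$.*

Throughout, $B=1+2\beta$.

**Dimension-free Rates.** Define
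$$\mathcal R_n(L)=\sup_{d,\mathcal X,\rho}\ \inf_{\hat\pi}\ \sup_{\tau,r,\nu}\ \mathbb E\big[J(\pi_*)-J(\hat\pi)\big].$$
The infimum is over all learning algorithms, and the inner supremum is over MDPs satisfying Asm. 1. Let $\underline p$ and $\overline p$ be the lower and upper limits of
$$\frac{\log\log n}{\log(1/\mathcal R_n(L))}\qquad(n\to\infty).$$
An exponent $p$ corresponds to the rate $(\log n)^{-1/p}$, that is, to $\exp(\varepsilon^{-p})$ samples for accuracy $\varepsilon$.

**Theorem 1 (Informal).** *Let $m\ge B^3$, $\gamma\ge1/2$, and let $L$ be a sufficiently large constant. As $\varepsilon\to0$, the number of transitions necessary and sufficient for accuracy $\varepsilon$ is*
$$\exp\big(m^{\Theta(H_\varepsilon)}\big),\qquad H_\varepsilon=\frac{\log(1/\varepsilon)}{1-\gamma}.$$

The constants in $\Theta$ are absolute. The formal statement is Thm. 9.

## 3 Operator World Models in High Dimension

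**The Sobolev Algebra.** Closure under products, which underlies [1, Thm. 5], holds for this kernel with a constant independent of $d$.

**Proposition 2.** *For $f,g\in\mathcal H$ we have $\|f\|_\infty\le\|f\|_{\mathcal H}$, $\|1\|_{\mathcal H}\le3$ and $\|fg\|_{\mathcal H}\le\sqrt2\|f\|_{\mathcal H}\|g\|_{\mathcal H}$. Under Asm. 1,*
$$\|\mathsf T_af\|_{\mathcal H}\le3L\|f\|_{\mathcal H},\qquad\|\mathsf T_af\|_{\mathcal H}\le(3L\|f\|_{\mathcal H})^{1/B}\|f\|_\infty^{1-1/B}.\tag{1}$$

Thus a polynomial of degree $D$ multiplies the logarithm of the norm by at most about $D$, and a transition divides it by about $B$. Our rates come from the competition between these two effects.

**Planning with a Projected World Model.** Let $\beta'=\min\{\beta,1\}$ and $\alpha=\beta'/(2+2\beta')$. Let $\mathsf T_n$ and $r_n$ be the ridge estimators of [1], with regularization $\lambda=n^{-1/(2+2\beta')}$. Fix a sequence of probability measures on $\mathcal X$ whose embeddings $\int\varphi\,d\mu$ are dense among all such embeddings. Let $\hat\tau(\cdot|x,a)$ be the first one whose embedding minimizes the distance to $\mathsf T_n^*\psi(x,a)$ up to $1/n$. Let $\hat\pi$ be greedy for the optimal action-value function of $(\hat\tau,r_n)$.

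**Proposition 3.** *Under Asm. 1, for an absolute constant $C$,*
$$\mathbb E[J(\pi_*)-J(\hat\pi)]\le\frac{C}{(1-\gamma)^3}\inf_{f\in\mathcal H}\Big\{\|f-\bar v\|_\infty+Ln^{-\alpha}\big(1+\|f\|_{\mathcal H}\big)\Big\}.$$

Both propositions are proved in Appendix A. A trade-off of this kind already appears in [2]. It is absent from [1] because the proof of Lemma 8 there bounds $\|(\mathsf T-\mathsf T_n)v\|_\infty$ by $\|\mathsf T|_{\mathcal F}-\mathsf T_n\|_{\mathsf{HS}}\|v\|_\infty$. The Cauchy–Schwarz inequality gives this only with $\|v\|_{\mathcal F}$ in place of $\|v\|_\infty$. Our lower bounds show that the difference is essential.

## 4 Proposed Construction: A Pipeline of OR Gates

We first describe hard dynamics on bits and then embed them in the sphere. For a set $I$ of bits, let $\chi_I(y)=(-1)^{\sum_{i\in I}y_i}$. The basic ingredient is a version of the dual polynomial for OR [11–13].

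**Lemma 4.** *For every integer $M\ge1$ and $\xi\in(0,1]$ there are distributions $\mu_0,\mu_1$ on $\{0,1\}^M$ with $\mu_1(0)=0$ and $\mu_0(0)\ge1-\xi$, which give the same mean to every $\chi_I$ with $|I|\le\sqrt{\xi M/5}$.*

**Gadgets.** Each bit receives a weight $h$ and will be represented by a function of RKHS norm about $e^h$. Fix $\delta\in(0,1)$, put $B'=(1+\delta)B$, and let $h(I)$ be the total weight of $I$. For $g=\sum_I\hat g(I)\chi_I$ define the submultiplicative norm
$$\|g\|_h=\sum_I|\hat g(I)|\,e^{B'h(I)}.$$
Let $K_\delta\ge1$ be the constant, depending only on $\delta$, chosen in Appendix B.2.

**Definition 1 (Gadget).** A gadget has states $(c,y)\in\{0,1\}^{N_0}\times\{0,1\}^N$ and an input bit $z$. The bits of $y$ have weights $h_1,\dots,h_N$, and $z$ has weight $h_z$.

- The next register $c'$ is a function of $c$ and is never $0$.
- The law of $y'$ depends on $(c,y,z,a)$. It does not depend on $a$ when $(c,y)=(0,0)$.
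- The reward is $\varepsilon_0y_1$, where $\varepsilon_0=e^{-B'h_1}$.

The gadget is *admissible* if $h_i\ge K_\delta\log(i+1)$ for all $i$ and, for all $c,a,I$,
$$\big\|(y,z)\mapsto\mathbb E[\chi_I(y')\mid c,y,z,a]\big\|_h\le e^{(1-\delta)h(I)}.\tag{2}$$
Start at $(0,0)$, with input $z$ at time $0$ and input $0$ afterwards. The *gap* $\Gamma$ is the optimal return for $z=1$ minus the optimal return for $z=0$.

**Proposition 5 (From gadgets to hard MDPs).** *Take an admissible gadget with gap $\Gamma>0$ and an integer $N_1\ge1$ with $2K_\delta N_1\log(N+N_1+1)\le h_z$. Then*
$$\mathcal R_n\big(m^{B/2}e^{8BN_0}\big)\ge\Gamma/4\qquad\text{for all }n\le2^{N_1-1}.$$
*The hard instances have dimension at most $N_0+(N+N_1+1)^{C(\delta)}\max_ih_i$.*

An input of large weight can depend arbitrarily on $N_1$ context bits, so the learner must memorize a table with $2^{N_1}$ entries. It remains to make $h_z$ exponential in the horizon.

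**The Pipeline.** Fix $\sigma>0$. Set $t_0=0$ and, for $i\ge1$,
$$t_i=\lfloor(1+\delta)t_{i-1}\rfloor+1,\quad M_i=m^{t_i-t_{i-1}-1},\quad\xi_i=(1-e^{-\sigma})^3e^{-2\sigma t_i},\quad D_i=\sqrt{\xi_iM_i/5}.$$
Let $\mu^i_0,\mu^i_1$ be given by Lemma 4 for $(M_i,\xi_i)$. Given $H\ge1$, let $t_J$ be the largest $t_i\le H$.

The bits are arranged in levels $0,\dots,t_J-1$ and numbered level by level. A level $j=t_{i-1}+s<t_i$ holds an array $y^{(j)}$ indexed by the words in $\mathcal A^s$. In particular each level $t_i$ is a single bit, and level $0$ is the reward bit. We regard the input $z$ as level $t_J$. Under action $a$, all levels are updated independently:

- **Selection.** If $j+1$ is not one of the $t_i$, then $y'^{(j)}(\mathbf w)=y^{(j+1)}(a\mathbf w)$.
- **Encoding.** If $j+1=t_i$, then $y'^{(j)}\sim\mu^i_b$, where $b$ is the bit at level $t_i$.

An agent can steer any nonzero level down to the reward, so the selection steps compute an OR. With $B''=B'/(1-\delta)$, the bits at level $j$ have weight
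$$h^{(j)}=h^{(0)}(B'')^{-j}\prod_{i\ge1:\ t_i\le j}D_i.\tag{3}$$

In the *plain* pipeline, $N_0=1$ and $c'=1$. In the *clocked* pipeline, the register counts time up to $t_J$ and then stays there, so $N_0=\lceil\log_2(H+1)\rceil$ suffices. There, encoding step $i$ is performed only when $c=t_J-t_i$, and otherwise outputs zeros.

**Proposition 6.** *Let $1<\kappa<\sqrt m/B$. Take $\delta$ small enough, then $\sigma$ small enough, then $h^{(0)}$ large enough, all independently of $H$ and $\gamma$. Both pipelines are admissible, with $N\le m^H$ and $h_z\ge\kappa^H$. Their gaps satisfy*
$$\Gamma_{\rm plain}\ge\varepsilon_0e^{-\sigma}(\gamma e^{-\sigma})^H,\qquad\Gamma_{\rm clocked}\ge\varepsilon_0e^{-\sigma}\gamma^H.$$

The plain pipeline keeps $L$ bounded as $H$ grows. The price is that $\mu_0^i$ keeps producing spurious nonzero levels, which compete for the agent's actions. Appendix B contains the proofs for this section.

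## 5 Theoretical Analysis

**No Algorithm is Fast.** The construction yields the following bounds.

**Theorem 7 (Lower bounds).** *Let $L_0=(e^8\sqrt m)^B$.*

*(i) For all $m\ge2$ and $n\ge3$, we have $\mathcal R_n(L_0)\ge c_1\gamma^2(\log n)^{-C_1}$, where $c_1,C_1>0$ depend only on $\beta$.*

*(ii) If $m>B^2$ and $L\ge L_0$, then $\underline p\ge\log(\sqrt m/B)/\log(1/\gamma)$.*

*(iii) If $1<\kappa<\sqrt m/B$, there are $c_2,C_2>0$, depending only on $m,\beta,\kappa$, such that for every integer $H\ge C_2$,*
$$\mathcal R_n(H^{C_2})\ge c_2\gamma^H\qquad\text{whenever }n\le\exp(\kappa^H).$$

Take $H=\lfloor1/(1-\gamma)\rfloor$ in (iii). With norms polynomial in the horizon, even *constant* accuracy requires doubly exponentially many transitions. Two actions suffice when $\beta<(\sqrt2-1)/2$.

The proofs allow the learner to know $r$ and $\nu$ and to choose its $n$ state-action pairs adaptively. This is consistent with sparse sampling [9], which calls the simulator again at deployment. The bounds also persist if $\varphi$ is replaced by any fixed feature map of norm at most one.

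The hard state spaces are finite, so every policy is $(\mathcal G,\mathcal F)$-compatible in the sense of [1]. They do not contradict [1, Thm. 9] when it is read for a single MDP with an unspecified constant. However, their dimension is polylogarithmic in $n$. They therefore exclude every bound $O(n^{-a})$, with $a>0$ independent of $d$, whose constant depends arbitrarily on $L,m,\beta,\gamma$ and polynomially on $d$.

**Approximating the Optimal Value.** Put $\ell(f)=\log(eL+\|f\|_{\mathcal H})$. For a bounded function $g$, let $[g]_p$ be the infimum of the numbers $A$ with the following property: for every $\varepsilon\in(0,1]$, some $f\in\mathcal H$ has $\|f-g\|_\infty\le\varepsilon$ and $\ell(f)\le A\varepsilon^{-p}$.

**Theorem 8.** *There is an absolute constant $C$ such that, under Asm. 1, $[\bar v]_p\le C(p,m)\log(eL)$ in each of the following cases:*

*(i) $p=C\log m/(1-\gamma)$;*

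*(ii) $p\ge2$ and $Cp^{19}\sqrt m\log m\le\min\{p^p,\ B\gamma^{-p}\}$.*

Replacing every maximum in value iteration by an $\varepsilon$-accurate polynomial would only give $\ell(f)\le\varepsilon^{-O(\log(1/\varepsilon))}$. The proof in Appendix C avoids this loss by reducing the error in stages. Each stage multiplies $\ell$ by a factor independent of $\varepsilon$.

**The Minimax Exponent.** We can now state the main result.

**Theorem 9.** *Let $L\ge L_0$. Then $0<\underline p\le\overline p<\infty$, and for an absolute constant $C$:*

*(a) For all $m,\beta,\gamma$,*
$$\frac{\log(\sqrt m/B)}{\log(1/\gamma)}\le\underline p\le\overline p\le\frac{C\log m}{1-\gamma}.$$

*(b) For fixed $\beta$ and $\gamma$, both $\underline p$ and $\overline p$ equal $(1+o(1))\dfrac{\log m}{2\log(1/\gamma)}$ as $m\to\infty$.*

*(c) If $B<\sqrt m$, both exponents have order $1/(1-\gamma)$ as $\gamma\to1$. If $B\ge C\sqrt m\log^{20}m$, then $\overline p\le C\log m$ for every $\gamma$.*

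The upper bounds are attained by the estimator of Sec. 3. Thm. 1 follows from (a), because $m\ge B^3$ gives $\log(\sqrt m/B)\ge\frac16\log m$.

## 6 Conclusions and Future Work

The assumptions of [1] do imply a dimension-free sample complexity for control. Although the world model is learned at a polynomial rate, that complexity is doubly exponential in the horizon whenever $1+2\beta<\sqrt m$.

Three questions remain. First, we have not determined the exact exponent for a fixed number of actions. Second, Thm. 9(c) leaves a polylogarithmic window around the threshold. Third, our upper bounds are statistical and use a projected model. We do not know whether POWR attains them without the projection.

## References

[1] P. Novelli, M. Pratticò, M. Pontil, C. Ciliberto. Operator world models for reinforcement learning. arXiv:2406.19861, 2024.

[2] S. Grünewälder, G. Lever, L. Baldassarre, M. Pontil, A. Gretton. Modelling transition dynamics in MDPs with RKHS embeddings. ICML, 2012.

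[3] S. R. Chowdhury, R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. arXiv:2011.07881.

[4] S.-Y. Yeh, F.-C. Chang, C.-W. Yueh, P.-Y. Wu, A. Bernacchia, S. Vakili. Sample complexity of kernel-based Q-learning. arXiv:2302.00727.

[5] H. Hu, D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.

[6] J. Long, J. Han. Perturbational complexity by distribution mismatch. arXiv:2111.03469.

[7] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

[8] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. arXiv:2111.10919.

[9] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

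[10] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.

[11] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[12] M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. Information and Computation, 2015.

[13] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.

[14] A. Sherstov. The pattern matrix method. SIAM Journal on Computing, 2011.

[15] Y. Zhang, J. Lee, M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.

[16] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[17] A. Sidford, M. Wang, X. Wu, Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA, 2018.

[18] N. Aronszajn. Theory of reproducing kernels. Transactions of the AMS, 1950.

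[19] S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. Constructive Approximation, 2007.

[20] S. Singh, R. Yee. An upper bound on the loss from approximate optimal-value functions. Machine Learning, 1994.

# Appendix

- Appendix A proves the results of Sec. 3.
- Appendix B proves the results of Sec. 4 and Thm. 7.
- Appendix C proves Thms. 8 and 9.

## A Operator Estimates

### A.1 Proof of Proposition 2

The first inequality holds because $k(x,x)=1$. On the sphere, with $u=\langle x,x'\rangle$,
$$k(x,x')=e^{-\sqrt2}\exp\big(\sqrt2(1-\sqrt{1-u})\big).$$
For $s\ge1$, the $s$-th Taylor coefficient of $1-\sqrt{1-u}$ is $2\cdot4^{-s}$ times a Catalan number. Hence
$$k(x,x')=\sum_{s\ge0}a_s\langle x,x'\rangle^s,\qquad a_s\ge4^{-s}/5,\qquad\sum_sa_s=1.\tag{4}$$

We use two facts from [18]. If $t^2k-k'$ is positive semidefinite, the RKHS of $k'$ embeds in $\mathcal H$ with norm at most $t$. Also, $fg$ has norm at most $\|f\|_{\mathcal H}\|g\|_{\mathcal H}$ in the RKHS of $k^2$.

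By (4), $5k-1$ is positive semidefinite, so $\|1\|_{\mathcal H}\le3$. The Fourier transform of $e^{-t\|x\|}$ is $c_d\,t(t^2+\|\omega\|^2)^{-(d+1)/2}$. Comparing $t=1$ with $t=2$ shows that $2k-k^2$ is positive semidefinite. This gives the product bound.

The element $f\otimes1\in\mathcal F$ represents $f$, so $\|C_\rho^{-\beta}\mathsf Tf\|_{\mathcal G}\le3L\|f\|_{\mathcal H}$. Since $\|C_\rho\|\le1$, the first part of (1) follows. For the second, Hölder's inequality in an eigenbasis of $C_\rho$ gives
$$\|g\|_{\mathcal G}\le\|C_\rho^{-\beta}g\|_{\mathcal G}^{1/B}\,\|C_\rho^{1/2}g\|_{\mathcal G}^{1-1/B}.$$
Take $g=\mathsf Tf$ and use $\|C_\rho^{1/2}g\|_{\mathcal G}=\|g\|_{L^2(\rho)}\le\|f\|_\infty$. ∎

### A.2 Proof of Proposition 3

We bound the ridge error as in [19]. Write $\mathsf T$ for $\mathsf T|_{\mathcal F}$ and $\psi_i=\psi(x_i,a_i)$. Let $C_n$ be the empirical covariance, so that $\mathsf T_n=(C_n+\lambda)^{-1}\frac1n\sum_i\psi_i\otimes\varphi(x_i')$. With $\mathsf T_\lambda=(C_\rho+\lambda)^{-1}C_\rho\mathsf T$,
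$$\mathsf T_n-\mathsf T_\lambda=(C_n+\lambda)^{-1}\Big[\frac1n\sum_i\psi_i\otimes\big(\varphi(x_i')-\mathsf T_\lambda^*\psi_i\big)-\lambda\mathsf T_\lambda\Big].$$
The summands are independent, have mean $\lambda\mathsf T_\lambda$, and have norm at most $1+L$. Also $\|\mathsf T-\mathsf T_\lambda\|_{\mathsf{HS}}\le L\lambda^{\beta'}$. Therefore
$$\mathbb E\|\mathsf T_n-\mathsf T\|_{\mathsf{HS}}\le\frac{2L}{\lambda\sqrt n}+L\lambda^{\beta'}=3Ln^{-\alpha}.$$
The same argument bounds $\mathbb E\|r_n-r\|_{\mathcal G}$.

The embeddings of $\hat\tau(\cdot|x,a)$ and $\tau(\cdot|x,a)$ are within $e_n=2\|\mathsf T_n-\mathsf T\|_{\mathsf{HS}}+1/n$ of each other. Both are probability measures, so the transfer operator $\hat{\mathsf T}$ of $\hat\tau$ satisfies
$$\|(\hat{\mathsf T}-\mathsf T)\bar v\|_\infty\le2\|f-\bar v\|_\infty+3e_n\|f\|_{\mathcal H}.$$
By contraction, the optimal action-value function $\hat q$ of the estimated MDP obeys
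$$(1-\gamma)\|\hat q-q_*\|_\infty\le\|r_n-r\|_\infty+\|(\hat{\mathsf T}-\mathsf T)v_*\|_\infty.$$
A policy greedy for $\hat q$ loses at most $2\|\hat q-q_*\|_\infty/(1-\gamma)$ [20]. Taking expectations concludes the proof. ∎

## B Lower Bounds

### B.1 Proof of Lemma 4

Let $A=\lceil4/\xi\rceil\le5/\xi$ and $D=\lfloor\sqrt{M/A}\rfloor$. Lagrange interpolation gives $P(1)=\sum_{i=0}^Dl_iP(Ai^2)$ for all polynomials $P$ of degree at most $D$. Here $l_0=\prod_{j=1}^D(1-1/(Aj^2))>0$, and for $i\ge1$,
$$|l_i|\le\frac1{Ai^2}\prod_{1\le j\le D,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2}{Ai^2}\,\frac{(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{Ai^2}.$$
Thus $\sum_{i\ge1}|l_i|\le\xi$.

Consider two measures on $\{0,\dots,M\}$. The first puts mass $\max\{l_i,0\}$ at each $Ai^2$. The second puts mass $1$ at $1$ and mass $\max\{-l_i,0\}$ at each $Ai^2$. Their moments agree up to order $D$, and their common total mass is at least one. Normalize them, draw a Hamming weight from each, and then draw a uniform string of that weight. This defines $\mu_0$ and $\mu_1$. The claim follows because the mean of $\chi_I$ at a given weight is a polynomial of degree at most $|I|$ in the weight. ∎

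### B.2 Proof of Proposition 5

**Adding Contexts.** Append $N_1$ bits $u$, each of weight $\bar h=K_\delta\log(N+N_1+1)$, which every transition resets to zero. For a table $a^*:\{0,1\}^{N_1}\to\mathcal A$, supply the input
$$z=\mathbf 1\{c=0,\ a=a^*(u)\}.$$
For fixed $c$ and $a$, the function $(-1)^z$ of $u$ has Fourier coefficients of modulus at most one. Hence
$$\|(-1)^z\|_h\le(1+e^{B'\bar h})^{N_1}\le e^{2B'\bar hN_1}\le e^{B'h_z}.$$
By submultiplicativity, (2) still holds after this substitution. From now on $y$ includes the bits $u$.

**The State Space.** For each bit $i$ of $y$, set
$$\omega_i=\frac1{2i(i+1)},\qquad R_i=\big\lceil(4e/\omega_i)^{3/\delta}\big\rceil,\qquad w_i=\Big\lceil\frac{2h_i}{\log R_i}\Big\rceil.$$
Choose $K_\delta\ge1$ so that $\delta K_\delta\log(i+1)\ge\log R_i$ for all $i$. Then $\delta h_i\ge\log R_i$, and
$$R_i^{-w_i}\le e^{-2h_i},\qquad\Big(\frac{4eR_i}{\omega_i}\Big)^{w_i}\le R_i^{(1+\delta/3)w_i}\le e^{2(1+\delta)h_i},\qquad\sum_ie^{-\delta h_i}\le1.\tag{5}$$

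Give bit $i$ an array of $w_i$ rows with $R_i$ coordinates each. These coordinates take the values $\pm\sqrt{\omega_i/(w_iR_i)}$. Give the register $N_0$ two-valued symmetric coordinates that share the remaining squared norm $1-\sum_i\omega_i\ge1/2$ equally. The resulting cube $\mathcal X$ lies in the unit sphere and has the stated dimension. Let $\rho$ be uniform on $\mathcal X\times\mathcal A$.

Mark one coordinate in each row. Read $c$ from the signs of the register coordinates. Read $(-1)^{y_i}$ as the product of the signs of the marked coordinates of bit $i$. The MDP on $\mathcal X$ draws $(c',y')$ from the gadget, and then draws $x'$ uniformly among the points with this reading. Its optimal values depend only on the reading and equal those of the MDP on bits.

**Eigenvalues.** For a set $S$ of coordinates, let $\chi_S$ be the product of their signs. Expanding (4) gives
$$k(x,x')=\sum_S\lambda_S\chi_S(x)\chi_S(x'),\qquad\lambda_S\ge\tfrac15\,4^{-|S|}\,|S|!\prod_{j\in S}x_j^2.$$
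Let $S(U,I)$ consist of a set $U$ of register coordinates and the marked coordinates of the bits in $I$. We have
$$|S|!\ge|U|!\prod_{i\in I}(w_i/e)^{w_i},\qquad|U|!\,(8N_0)^{-|U|}\ge e^{-8N_0}.$$
Together with (5), these give
$$\lambda_{S(U,I)}\ge e^{-10N_0}e^{-2(1+\delta)h(I)}.$$

The eigenvalues of $C_\rho$ are $\lambda_S/m$, so
$$\|C_\rho^{-\beta}g\|_{\mathcal G}^2=m^{2\beta}\sum_{a,S}\lambda_S^{-B}\,\hat g_a(S)^2.$$
Suppose $g$ depends only on $(c,y,a)$. Only the sets $S(U,I)$ contribute, and $\hat g_a(S(U,I))$ is a signed average over $c$ of the $I$-th coefficient of $g(c,\cdot,a)$. Bounding the $\ell^2$ sum over $S$ by the $\ell^1$ sum, we get
$$\|C_\rho^{-\beta}g\|_{\mathcal G}\le m^{B/2}e^{6BN_0}\max_{c,a}\|g(c,\cdot,a)\|_h.\tag{6}$$
This proves the required bound on $r$, since $\|\varepsilon_0y_1\|_h\le1$.

**The Source Condition for $\mathsf T$.** Let $\hat\varphi(S)=\mathbb E[\chi_S(x)\varphi(x)]$ for uniform $x$. The next state is uniform given its reading, so for $f\in\mathcal F$,
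$$\mathsf Tf=\sum_{U,I}\big\langle f,\hat\varphi(S(U,I))\big\rangle\ \mathsf T\chi_{S(U,I)}.$$
Since $c'$ is a function of $c$, (2) and (6) yield
$$\|C_\rho^{-\beta}\mathsf T|_{\mathcal F}\|_{\mathsf{HS}}\le m^{B/2}e^{6BN_0}\sum_{U,I}\|\hat\varphi(S(U,I))\|\,e^{(1-\delta)h(I)}.\tag{7}$$

Choose the marks independently and uniformly. Then $S(U,I)$ is uniform over $\prod_{i\in I}R_i^{w_i}$ distinct sets. Parseval's identity gives $\sum_S\|\hat\varphi(S)\|^2\le1$. By Cauchy–Schwarz and (5), $\mathbb E\|\hat\varphi(S(U,I))\|\le e^{-h(I)}$. The sum in (7) therefore has expectation at most
$$2^{N_0}\prod_i(1+e^{-\delta h_i})\le e^{2N_0}.$$
Fix marks that achieve this bound. They do not depend on $a^*$, and Asm. 1 holds for every table with the stated $L$. The only property of $\varphi$ we used is $\|\varphi\|\le1$.

**Information.** Let $\nu$ have $c=0$, a uniform context, and all other bits zero. At such a state, each action other than $a^*(u)$ has $v_*-q_*=\Gamma$. The suboptimality of a policy is thus at least $\Gamma$ times the probability that its first action is wrong.

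Draw the entries of $a^*$ independently and uniformly. The outcome of a query depends on the table only through the entry at the queried context. After $n\le2^{N_1-1}$ queries, adaptive or not, at least half of the entries are unqueried, and they remain uniform given the data. The expected suboptimality is at least $\frac12(1-1/m)\Gamma\ge\Gamma/4$. ∎

### B.3 Proof of Proposition 6

**Weights.** If $t_i\le j<t_{i+1}$, then $t_i\ge j/(1+\delta)$, $\sum_{i'\le i}t_{i'}\le2j/\delta$ and $i=O(\log(j+2))$. By (3),
$$\log\frac{h^{(j)}}{h^{(0)}}\ge j\Big(\frac{\log\sqrt m}{1+\delta}-\log B''-\frac{2\sigma}\delta\Big)-O(\log(j+2)),$$
with a constant depending on $m,\delta,\sigma$. Choose $\delta$ and then $\sigma$ so that the bracket exceeds $\log\kappa$. For $h^{(0)}$ large enough,
$$h^{(j)}\ge\max\{\kappa^j,\ K_\delta(j+1)\log m\}\qquad\text{for all }j\ge0.$$
Bits at level $j$ have index less than $m^{j+1}$. This gives $N\le m^H$ and the required lower bounds on the weights. Moreover $h_z=h^{(t_J)}\ge h^{(H)}\ge\kappa^H$.

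**Condition (2).** By conditional independence and submultiplicativity, it suffices to treat a set $I$ within a single level $j$.

At a selection step, $\chi_I(y')$ is a character of $|I|$ bits of level $j+1$. Its norm is $e^{B'|I|h^{(j+1)}}=e^{(1-\delta)h(I)}$.

At encoding step $i$, the conditional mean is a constant in $[-1,1]$ if $|I|\le D_i$ or if the step is switched off. Otherwise it is a $[-1,1]$-valued function of the bit at level $t_i$. Its norm is then at most
$$e^{B'h^{(t_i)}}=e^{(1-\delta)D_ih^{(j)}}\le e^{(1-\delta)h(I)}.$$

**The Clocked Gap.** Both claimed gap bounds decrease with $H$, so we may assume $H=t_J$. Since $\sum_{t\ge0}(t+1)e^{-\sigma t}=(1-e^{-\sigma})^{-2}$,
$$\sum_i\xi_i(t_i+1)e^{\sigma t_i}\le1-e^{-\sigma}.\tag{8}$$
In the clocked pipeline, a reward is possible only at time $H$. If $z=1$, the agent obtains it surely, because $\mu_1^i$ never outputs zero. If $z=0$, it obtains it with probability at most $\sum_i\xi_i\le1-e^{-\sigma}$. This proves the bound.

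**The Plain Gap.** We couple a copy $Y$ with initial input $1$ and a copy $\bar Y$ with initial input $0$. Draw independent $Z_b^{i,t}\sim\mu_b^i$. At time $t$, each copy performs encoding step $i$ using $Z^{i,t}_b$, where $b$ is its own bit at level $t_i$. Call $(i,t)$ a *false alarm* if $Z_0^{i,t}\ne0$. This has probability at most $\xi_i$.

Both copies use the same actions. Hence at time $t\le H$ they can differ only at level $H-t$, which we call the *tracked level*. After time $H$ they coincide. The actions are chosen as follows.

- If $\bar Y_t\ne0$, play an optimal action for $\bar Y_t$.
- If $\bar Y_t=0$, all actions are optimal for $\bar Y$. Play one that keeps the tracked level of $Y$ nonzero, if there is one.

Thus $\bar Y$ is controlled optimally, while $Y$ is controlled by a non-anticipating rule. Consequently
$$\Gamma\ge\varepsilon_0\gamma^H\,\mathbb E\big[Y^{(0)}_H-\bar Y^{(0)}_H\big].\tag{9}$$

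Let $E_t$ be the event that, at each of the times $1,\dots,t$, the tracked level is nonzero in $Y$ and zero in $\bar Y$. Put $s_t=\mathbb P(E_t)$, so $s_0=1$. We show by induction that $s_{t+1}\ge e^{-\sigma}s_t$ for $t<H$.

Suppose $E_t$ holds and $E_{t+1}$ fails. Then either $\bar Y_t\ne0$, or there is a false alarm at time $t$. Every nonzero bit of $\bar Y_t$ descends from a false alarm $(i,t')$ with $t-t_i\le t'<t$. In both cases there is a false alarm $(i,t')$ with $t-t_i\le t'\le t$. This alarm is independent of $E_{t'}$, and $E_t\subseteq E_{t'}$. The induction hypothesis and (8) give
$$s_t-s_{t+1}\le\sum_i\xi_i\sum_{t'=\max\{0,t-t_i\}}^{t}s_{t'}\le s_t\sum_i\xi_i(t_i+1)e^{\sigma t_i}\le(1-e^{-\sigma})s_t.$$
This completes the induction.

On $E_H$, the difference in (9) equals $1$. Suppose instead that it equals $-1$, and let $t<H$ be the last time at which $E_t$ holds. The tracked level of $\bar Y_{t+1}$ must be nonzero, since otherwise the two copies would coincide from time $t+1$ on. Hence $t=H-t_i$ for some $i$, and $(i,t)$ is a false alarm. This has probability at most
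$$\sum_i\xi_is_{H-t_i}\le s_H\sum_i\xi_ie^{\sigma t_i}\le(1-e^{-\sigma})s_H.$$
The expectation in (9) is therefore at least $e^{-\sigma}s_H\ge e^{-\sigma(H+1)}$. ∎

### B.4 Proof of Theorem 7

**Parts (ii) and (iii).** Fix $1<\kappa<\kappa_1<\sqrt m/B$ and apply Prop. 6 with $\kappa_1$. Take $N_1=\lceil2\kappa^H\rceil+1$, so that $2^{N_1-1}\ge\exp(\kappa^H)$. For large $H$,
$$2K_\delta N_1\log(N+N_1+1)=O(H\kappa^H)\le\kappa_1^H\le h_z.$$
Thus Prop. 5 applies, with dimension $e^{O(H)}$. The clocked pipeline gives (iii).

The plain pipeline with $H=\lceil\log\log n/\log\kappa\rceil$ gives
$$\log\frac1{\mathcal R_n(L)}\le\frac{\log(1/\gamma)+\sigma}{\log\kappa}\,\log\log n+O(1).$$
Note that $L_0$ does not depend on $\kappa,\delta,\sigma$. Letting $\sigma\to0$ and then $\kappa\to\sqrt m/B$ proves (ii).

**Part (i).** Take $\delta=1/2$, $N_0=1$ and an even $M\ge12B$. The gadget has the reward bit and $M$ further bits. These $M$ bits are redrawn uniformly from one of the two parity classes, selected by $z$. If $c=0$, the next reward bit is $0$. Otherwise it is a Bernoulli variable, whose mean is the average of the $M$ current bits under the first action and $1/2$ under all other actions.

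Give the $M$ bits weight $h=K_\delta\log(M+2)$, the reward bit weight $3Bh$, and the input weight $Mh/(3B)$. The conditional mean of the reward character has norm at most $e^{3Bh/2}$. Every nonempty proper subset of the $M$ bits has a character of mean zero. The character of the full set has conditional mean $\pm(-1)^z$, of norm $e^{Mh/2}$. So the gadget is admissible.

Let $\Sigma$ be the sum of the $M$ signs $2y_i-1$ at time $1$. The optimal return depends on $z$ only through the term
$$\varepsilon_0\gamma^2\,\mathbb E\Big[\frac12+\frac{\Sigma+|\Sigma|}{4M}\Big].$$
For even $s$ we have $\frac14(|s+2|+|s-2|-2|s|)=\mathbf 1\{s=0\}$. Averaging over two signs therefore shows that the correlation of $|\Sigma|$ with the parity has modulus $\binom{M-2}{M/2-1}2^{2-M}\ge1/M$. The correlation of $\Sigma$ with the parity is zero. Assigning the better class to $z=1$ gives $\Gamma\ge\varepsilon_0\gamma^2/(2M^2)$, where $\varepsilon_0=(M+2)^{-C(\beta)}$.

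Prop. 5 applies with $N_1=\lfloor M/(12B)\rfloor$. Taking $M$ of order $B\log n$ proves (i). ∎

## C Upper Bounds

In this appendix $C$ denotes an absolute constant that may change from line to line. Put $\ell_*=\log(eL)$, so that $\ell(f)\ge\ell_*\ge1$. Prop. 2 gives the following rules.

- $\ell(1)$ and $\ell(r_a)$ are at most $C\ell_*$, and $\ell(tf)\le\ell(f)+\log\max\{1,|t|\}$.
- $\ell(f+g)$, $\ell(fg)$ and $\ell(\mathsf T_af)$ are at most $C\max\{\ell(f),\ell(g)\}$. Convex combinations do not increase the maximum of $\ell$.
- If a polynomial $P$ has degree at most $D$, with $D\ge1$, and is bounded by $D$ on $[0,1]$, then $\ell(P\circ f)\le CD\,\ell(f)$. Indeed, its Chebyshev expansion shows that its coefficients have absolute sum at most $e^{CD}$.

### C.1 Auxiliary Lemmas

Let $\operatorname{clip}$ denote projection onto $[0,1]$. The first lemma magnifies a small function at a cost that does not depend on the magnification.

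**Lemma C.1 (Magnification).** *There is an absolute $C_0\ge1$ with the following property. Let $\theta\in(0,3/4]$, $\eta\in(0,1]$ and $\Delta:\mathcal X\to[0,1]$. Suppose $s_0,\dots,s_J\in\mathcal H$ satisfy $\|s_j-\Delta\|_\infty\le\theta^j$ and $\ell(s_j)\le\ell_j$, where $\ell_j\ge(C_0/\theta)\ell_{j-1}$ for $j\ge1$. Then there is a $[0,1]$-valued $g\in\mathcal H$ with*
$$\|g-\operatorname{clip}(s_J/\theta^J)\|_\infty\le\eta,\qquad\ell(g)\le C\theta^{-1}\eta^{-3}\ell_J.$$

*Proof.* Let $G_j=2+s_j/\theta^j$. It lies between $1+\Delta\theta^{-j}$ and $3+\Delta\theta^{-j}$, so $G_0\in[1,4]$ and $G_j/G_{j-1}\in[1/3,3/\theta]$. Since $\ell_j\ge\theta^{-j}$, we have $\ell(G_j)\le C\ell_j$.

We construct approximate reciprocals $u_j$ with $u_jG_j\in[1/2,1]$. Start from $u_{-1}=1$. At each step, $Q_j=\theta u_{j-1}G_j/4$ takes values in $[\theta/24,1]$. Put
$$u_j=\frac\theta4\,u_{j-1}\sum_{i=0}^{D-1}(1-Q_j)^i,\qquad\text{so that}\qquad u_jG_j=1-(1-Q_j)^D.$$
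For $j<J$ take $D=\lceil24/\theta\rceil$. Then $u_jG_j\in[1/2,1]$ and $\ell(u_j)\le C\theta^{-1}\max\{\ell(u_{j-1}),\ell_j\}$. If $C_0$ is large enough, induction gives $\ell(u_j)\le\ell_{j+1}$.

For $j=J$ let $\eta'=\eta/18$ and $D=\lceil24/(\theta\eta')\rceil$. Then $u_J\in[0,1]$, $|u_J-1/G_J|\le\eta'$ and $\ell(u_J)\le C\ell_J/(\theta\eta)$.

The target equals $\Phi(1/G_J)$, where $\Phi(u)=\operatorname{clip}(1/u-2)$ is $9$-Lipschitz on $[0,1]$. The Bernstein polynomial of $\Phi$ of degree $\lceil\eta'^{-2}\rceil$ takes values in $[0,1]$ and is within $9\eta'/2$ of $\Phi$. Apply it to $u_J$. ∎

**Lemma C.2 (Approximate maximum).** *Let $g_1,\dots,g_m\in\mathcal H$ take values in $[0,1]$, and let $\eta\in(0,1]$. There is $f\in\mathcal H$ with*
$$\|f-\max_ag_a\|_\infty\le\eta,\qquad\ell(f)\le C\eta^{-3}\sqrt m\,\log m\ \max_a\ell(g_a).$$
*The same holds for the minimum.*

*Proof.* It suffices to achieve error $3\eta$. Let $D=\lceil\eta^{-2}\log(8m/\eta)\rceil$. For $t\in[0,1]$, define the polynomial $P_t(y)=\mathbb P(\mathrm{Bin}(D,y)\ge Dt)$ and let $S_t=\frac1m\sum_aP_t(g_a)$. By Hoeffding's inequality,

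- $S_t\ge1/(2m)$ where $\max_ag_a\ge t+\eta$;
- $S_t\le(\eta/(8m))^2$ where $\max_ag_a\le t-\eta$.

Let $N=\lceil\sqrt{2m/\eta}\,\rceil$ and define a polynomial $F$ of degree $N-1$ by
$$F(\sin^2\vartheta)=1-\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^2.$$
It maps $[0,1]$ into itself, vanishes at $0$, and satisfies $F(s)\ge1-1/(N^2s)$. Markov's inequality for polynomials gives $F(s)\le N^2s$. Hence $F(S_t)\ge1-\eta$ in the first case and $F(S_t)\le\eta$ in the second.

The function $f=\int_0^1F(S_t)\,dt$ is thus within $3\eta$ of the maximum. The integral is a finite convex combination, so $\ell(f)\le CND\max_a\ell(g_a)$. For the minimum, use $1-g_a$. ∎

### C.2 Proof of Theorem 8(i)

Set $\eta=(1-\gamma)/24$ and $z_*=(\log m)/\eta\ge16$. Given $[0,1]$-valued costs $g_a\in\mathcal H$, define
$$\mathsf K_aw=\gamma(1-g_a/2)\,\mathsf T_aw,\qquad\mathcal Sw=-\frac1{z_*}\log\Big(\frac1m\sum_ae^{-z_*(g_a+\mathsf K_aw)}\Big).$$
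This is a soft Bellman operator in which paying a cost may end the process. It is a monotone $\gamma$-contraction that preserves $[0,2]$-valued functions, and
$$0\le\mathcal Sw-\min_a(g_a+\mathsf K_aw)\le\eta.\tag{10}$$

**Lemma C.3.** *The fixed point $w$ of $\mathcal S$ is uniformly within $\eta$ of some $f\in\mathcal H$ with $\ell(f)\le e^{Cz_*}M$, where $M=\max_a\ell(g_a)$.*

*Proof.* For complex $z$ with $|\operatorname{Im}z|<\pi/6$, set $U_0=0$ and
$$U_{j+1}(z)=-\operatorname{Log}\Big(\frac1m\sum_ae^{-zg_a-\mathsf K_aU_j(z)}\Big).$$
We claim that $U_j$ is holomorphic with values in the bounded measurable functions, and that $|\operatorname{Im}U_j|\le\pi/3$. If this holds for $j$, each exponent has imaginary part of modulus at most
$$g_a\pi/6+(1-g_a/2)\pi/3=\pi/3.$$
The average therefore lies in the convex cone $|\arg|\le\pi/3$. For each $z$, its real part is bounded away from zero uniformly in the state. The claim follows for $j+1$.

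Let $N=\lceil e^{z_*}\rceil$. Then $U_N(z_*)/z_*=\mathcal S^N0$ is within $2\gamma^N\le\eta/2$ of $w$. The map $z(\zeta)=\frac13\operatorname{Log}\frac{1+\zeta}{1-\zeta}$ sends the unit disc onto the strip. Expand
$$U_N(z(\zeta))=\sum_{i\ge1}b_i\zeta^i.$$
The $b_i$ are real-valued. Cauchy's formula applied to the imaginary part gives $\|b_i\|_\infty\le2\pi/3<3$. The point $z_*$ corresponds to $\zeta_*=\tanh(3z_*/2)\le1-e^{-3z_*}$. With $D=\lceil e^{4z_*}\rceil$, set
$$f=z_*^{-1}\sum_{i\le D}b_i\zeta_*^i.$$
The omitted tail is at most $3z_*^{-1}e^{3z_*}\exp(-e^{z_*})\le\eta/2$.

It remains to bound $\|b_i\|_{\mathcal H}$. We work in the complexification of $\mathcal H$. By Prop. 2 and power series expansion, the map $(y_a)_a\mapsto-\operatorname{Log}(\frac1m\sum_ae^{-y_a})$ is holomorphic when $\max_a\|y_a\|_{\mathcal H}$ is below an absolute constant. There it has norm at most $C\max_a\|y_a\|_{\mathcal H}$.

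The norms of $g_a$ and of $\mathsf K_a$ on $\mathcal H$ are at most $e^{CM}$. By induction on $j\le N$, the map $U_j$ is $\mathcal H$-valued and holomorphic on a disc of radius $e^{-C'MN}$, with $\|U_j(z)\|_{\mathcal H}\le e^{CMj}|z|$. Here $C'$ is a sufficiently large absolute constant. Since $|z(\zeta)|\le|\zeta|$ for $|\zeta|\le1/2$, Cauchy's estimate gives $\|b_i\|_{\mathcal H}\le e^{CMNi}$. Hence $\ell(f)\le CMND\le e^{Cz_*}M$. ∎

**Reducing the Error.** Let $\theta=3/4$ and $\Lambda=e^{C_3z_*}$, with $C_3$ a large absolute constant. We construct $P_j\in\mathcal H$ such that, for all $a$,
$$s_{j,a}:=P_j-(1-\gamma)r_a-\gamma\mathsf T_aP_j\ge0,\qquad P_j-\bar v\le\theta^j,\qquad\ell(P_j)\le\ell(1)\Lambda^j.\tag{11}$$
The first condition implies $P_j\ge\bar v$, by monotonicity of the Bellman operator. The function $P_0=1$ satisfies (11). Suppose $P_0,\dots,P_J$ have been constructed.

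Let $\Delta_a=\bar v-(1-\gamma)q_*(\cdot,a)\in[0,1]$. Then
$$s_{j,a}-\Delta_a=(P_j-\bar v)-\gamma\mathsf T_a(P_j-\bar v)\in[-\theta^j,\theta^j].$$
Lemma C.1 provides $[0,1]$-valued $g_a$ within $\eta$ of $g_a^\circ=\min\{s_{J,a}/\theta^J,1\}$, with $\ell(g_a)\le C\eta^{-3}\ell(1)\Lambda^J$. Let $w$ and $f$ be given by Lemma C.3 for these costs, and set
$$P_{J+1}=P_J-\theta^J(f-1/6).$$
The third condition of (11) holds if $C_3$ is large enough.

For the first condition, (10) and $w\ge0$ give $w\le g_a+\gamma\mathsf T_aw+\eta$. Hence $f\le g_a^\circ+\gamma\mathsf T_af+4\eta$. Since $4\eta=(1-\gamma)/6$, we get
$$s_{J+1,a}\ge s_{J,a}-\theta^Jg_a^\circ\ge0.$$

For the second condition, let $W=(P_J-\bar v)/\theta^J\in[0,1]$. We have $s_{J,a}/\theta^J+\gamma\mathsf T_aW=W+\Delta_a/\theta^J\ge W$. Since $W\in[0,1]$, it follows that $g_a^\circ+\gamma\mathsf T_aW\ge W$. Therefore
$$\mathcal S(W/2)\ge\min_a\Big(\frac34g_a+\frac\gamma2\mathsf T_aW\Big)\ge\frac W2-\eta.$$
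This implies $\mathcal S(W/2-1/24)\ge W/2-1/24$, so $w\ge W/2-1/24$. Consequently
$$\frac{P_{J+1}-\bar v}{\theta^J}=W-f+\frac16\le\frac12+\frac1{24}+\eta+\frac16\le\frac34.$$

This proves (11) for all $j$. Hence $[\bar v]_p\le\ell(1)\Lambda$ for $p=\log\Lambda/\log(4/3)$, which is an absolute multiple of $\log m/(1-\gamma)$. ∎

### C.3 Proof of Theorem 8(ii)

**Lemma C.4 (Cost of one maximum).** *Let $\Lambda=C_4p^{19}\sqrt m\log m$, with $C_4$ a large absolute constant. If $p\ge2$ and $\Lambda\le p^p$, then all functions $q_a:\mathcal X\to[0,1]$ satisfy*
$$[\max_aq_a]_p\le e\Lambda\max_a[q_a]_p.$$

*Proof.* Let $v=\max_aq_a$ and $A>\max_a[q_a]_p$. For $\varepsilon\in(0,1]$, choose $f_{a,\varepsilon}$ within $\varepsilon$ of $q_a$ with $\ell(f_{a,\varepsilon})\le A\varepsilon^{-p}$. Since $(1+1/p)^p\le e$, it suffices to find $P_\varepsilon\in\mathcal H$ with
$$\|P_\varepsilon-v\|_\infty\le(1+1/p)\varepsilon,\qquad\ell(P_\varepsilon)\le\Lambda A\varepsilon^{-p}.\tag{12}$$
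Put $\theta=1/(8p)$ and $\eta=\theta^2/(3p)$. For $\varepsilon>\theta^2$, apply Lemma C.2 to the functions $(1+f_{a,\varepsilon})/3$ and rescale.

Now let $\theta^{J+2}<\varepsilon\le\theta^{J+1}$ with $J\ge1$. Assume (12) for all accuracies larger than $\theta^{J+1}$. For $0\le j\le J$ set
$$Q_j=P_{\theta^j/8}+\theta^j/2,\qquad\varepsilon_j=\varepsilon\theta^{j-J}\le\theta^{j+1},\qquad s_{j,a}=Q_j-f_{a,\varepsilon_j}.$$
Then $s_{j,a}-(v-q_a)\in[\theta^j/8,\,7\theta^j/8]$. Since $\Lambda\le p^p$,
$$\ell(P_{\theta^j/8})\le A\theta^{-(j+1)p}\le A\varepsilon_j^{-p}.$$
Thus $\ell(s_{j,a})\le\ell_j:=CA\varepsilon_j^{-p}$, with $C$ independent of $C_4$. The ratio $\ell_j/\ell_{j-1}=\theta^{-p}$ is at least $C_0/\theta$, because $\theta^{1-p}\ge p^{p-1}\ge\Lambda/p\ge C_0$.

Since $\min_a(v-q_a)=0$, we have $\min_as_{J,a}/\theta^J\in[0,1]$. Therefore
$$\max_af_{a,\varepsilon}=Q_J-\theta^J\min_a\operatorname{clip}(s_{J,a}/\theta^J).$$
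Lemmas C.1 and C.2 give a function $g$ within $2\eta$ of this minimum, with
$$\ell(g)\le C\theta^{-1}\eta^{-6}\sqrt m\,\log m\ A\varepsilon^{-p}.$$
Set $P_\varepsilon=Q_J-\theta^Jg$. Its error is at most $\varepsilon+2\eta\theta^J\le(1+1/p)\varepsilon$. Since $\theta^{-1}\eta^{-6}\le Cp^{19}$, (12) follows for $C_4$ large enough. ∎

Now consider value iteration, with $v_0=0$ and $v_{j+1}=\max_aq_{j,a}$, where $q_{j,a}=(1-\gamma)r_a+\gamma\mathsf T_av_j$.

For $\varepsilon\le\gamma$, let $f$ approximate $v_j$ within $\varepsilon/\gamma$. Then $\|f\|_\infty\le2$, and $(1-\gamma)r_a+\gamma\mathsf T_af$ approximates $q_{j,a}$ within $\varepsilon$. By the second part of (1), its value of $\ell$ is at most $C\ell_*+\ell(f)/B$. For $\varepsilon>\gamma$, use $(1-\gamma)r_a$ as the approximation. We obtain
$$[q_{j,a}]_p\le C\ell_*+\gamma^p[v_j]_p/B.$$

The hypothesis of (ii) ensures $\Lambda\le p^p$ and $2e\Lambda\gamma^p\le B$. Lemma C.4 then gives
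$$[v_{j+1}]_p\le C\Lambda\ell_*+[v_j]_p/2.$$
Hence $\sup_j[v_j]_p\le C\Lambda\ell_*$. Since $v_j\to\bar v$ uniformly, $[\bar v]_p\le C\Lambda\ell_*$. ∎

### C.4 Proof of Theorem 9

Suppose $[\bar v]_p<A$ for all MDPs satisfying Asm. 1. For large $n$, take $\varepsilon=(2A/(\alpha\log n))^{1/p}$. There is $f$ within $\varepsilon$ of $\bar v$ with $\|f\|_{\mathcal H}\le n^{\alpha/2}$. Prop. 3 gives $\mathcal R_n(L)=O((\log n)^{-1/p})$, so $\overline p\le p$.

Positivity of $\underline p$ follows from Thm. 7(i). Part (a) then follows from Thms. 7(ii) and 8(i).

For (b), fix $\epsilon>0$ and put $p=(1+\epsilon)\log m/(2\log(1/\gamma))$. Then $\gamma^{-p}=m^{(1+\epsilon)/2}$, and $p^p$ grows faster than any power of $m$. So Thm. 8(ii) applies for large $m$. The matching lower bound is in (a).

The first claim of (c) follows from (a). For the second, take $p=C'\log m$, with $C'$ an absolute constant large enough that $Cp^{19}\sqrt m\log m\le p^p$. If $B\ge Cp^{19}\sqrt m\log m$, then Thm. 8(ii) applies for every $\gamma$. ∎
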